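# The Sample Complexity of Stochastic Minimax Optimization with Coupled Constraints, without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many stochastic gradients are needed to find an approximate KKT point of a nonconvex-concave minimax problem with nonlinear convex coupled constraints (MCC). We assume only that the inner problem is feasible and that the gradient noise has bounded variance. A projected descent-ascent method then reduces the projected KKT residual to $\epsilon$ in $\mathcal O(\epsilon^{-5})$ oracle calls, which is the best known order without coupled constraints. For the normal-cone residual it needs $\mathcal O(\epsilon^{-7})$ calls. We prove that both orders, and their dependence on a Slater margin when there is one, are optimal for zero-respecting algorithms up to a power of $\log\log(1/\epsilon)$. If complementarity is measured by the products $\lambda_ic_i$, the complexity becomes $\exp(\Theta(1/\epsilon))$.

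## 1. Introduction

The subject of this paper is the stochastic MCC problem

$$\min_{x\in X}\max_{y\in Y}\{f(x,y)\mid c(x,y)\le 0\}. \tag{1}$$

The sets $X$ and $Y$ are compact and convex. The objective $f$ is smooth, concave in $y$, and accessible through noisy gradients. The map $c:X\times Y\to\mathbb R^p$ is smooth, convex in $y$, and evaluated exactly. We write $L(x,\lambda,y)=f(x,y)-\lambda^\top c(x,y)$ for the Lagrangian.

Problem (1) models, for example, attacks on network flows (Tsaknakis et al., 2023). The closest stochastic method is the penalty algorithm SPACO (Anonymous, 2026), whose Theorem 3.5 needs no constraint qualification. With penalties $\rho_k\sim k^{\nu}$ and the best choice of the remaining exponent, that theorem bounds the squared gradient residual of a penalized value function by $\mathcal O(N^{-(1-11\nu)/2})$ after $N$ iterations. The penalized maximizer violates the constraints by $\mathcal O(\rho_k^{-1/2})$. Even if the good iterate is a late one, balancing these errors gives a KKT residual $\epsilon$ only for $N$ of order $\epsilon^{-26}$, or $\epsilon^{-15}$ when the multipliers stay bounded.

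Without coupled constraints, $\mathcal O(\epsilon^{-5})$ samples suffice (Zhang et al., 2026a). One can apply such a method to $\min_{x,\lambda}\max_yL$. Without a constraint qualification, however, this requires multipliers of size $1/\epsilon$, and the smoothness constant of $L$ grows accordingly. We therefore ask:

**How many samples does an approximate KKT point of MCC cost when no constraint qualification is available?**

The answer depends on the Slater margin $\gamma\ge0$ and on the stepsize $\tau\ge0$ in the definition of the residual. For a fixed noise level $\delta>0$, it is

$$\frac{\delta^2}{\epsilon^{5}\,(\epsilon+\gamma+\tau)^{2}}, \tag{2}$$

up to a power of $\log\log(1/\epsilon)$ in the lower bound.

### 1.1. Contribution

**Improved Rates without a Constraint Qualification.** Theorem 3.2 attains (2) with no logarithmic factor. For $\gamma=0$ its assumptions are weaker than those of SPACO, because mean-squared smoothness is not used. The bound is $\mathcal O(\epsilon^{-5})$ for the unit-step projected residual ($\tau=1$) and $\mathcal O(\epsilon^{-7})$ for the normal-cone residual ($\tau=0$).

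**Matching Lower Bounds.** Theorem 4.5 shows that (2) is necessary for all $\gamma,\tau\in[0,1]$. Dropping the constraint qualification is thus free for the first residual and costs a factor $\epsilon^{-2}$ for the second.

**Exponential Complexity of Product Complementarity.** Earlier work uses the criterion $\sum_i|\lambda_ic_i|\le\epsilon$ under constraint qualifications. Theorem 4.6 shows that without them its complexity is $\exp(\Theta(1/\epsilon))$.

The lower bounds concern zero-respecting algorithms and general unbiased oracles, in a dimension that grows with $1/\epsilon$. Unlike SPACO, our method runs in epochs of fixed length and takes the target accuracy as an input.

### 1.2. Related Work

For deterministic MCC with nonlinear constraints, Lu & Mei (2025) obtain $\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ under a uniform Slater condition. Zhang et al. (2026b) obtain $\mathcal O(\epsilon^{-4})$ under an extended Mangasarian–Fromovitz condition. Cao et al. (2026) extend the analysis of SPACO with feasibility bounds and enhanced KKT conditions. We do not address the enhanced conditions.

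For problems without coupled constraints, Pan et al. (2026) prove tight deterministic bounds. Wu et al. (2026) and Song & Xu (2026) prove stochastic lower bounds for stationarity of the value function, which is a different criterion from ours.

Our algorithm uses the min–min–max form of Tsaknakis et al. (2023), quadratic regularization as in SPACO, and proximal anchors as in Zhang et al. (2020). Averaging gradients taken at extrapolated points goes back to Arnold et al. (2019) and Cutkosky & Mehta (2020). Treating two parts of an objective at different scales is in the spirit of gradient sliding (Lan, 2016). The lower bounds build on zero-chains (Carmon et al., 2020) and Bernoulli oracles (Arjevani et al., 2023). To our knowledge, the split merit function of Section 3 and the tree construction of Section 4 are new.

## 2. KKT Residuals and a Split Approximation

The proofs for this section are in Appendix A. Two assumptions are in force throughout.

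**Assumption 2.1.** There are constants $M\ge1$ and $\gamma\in[0,1]$ such that:

1. $X$ and $Y$ are nonempty, compact and convex, and $\operatorname{diam}Y\le M$. On $X\times Y$, the function $f$ has an $M$-Lipschitz gradient, is concave in $y$, and satisfies $\max f-\min f\le M$.
2. The Jacobian of $c$ is bounded by $M$ and is $M$-Lipschitz, both in operator norm. Each $c_i(x,\cdot)$ is convex.
3. For each $x\in X$ there is $\tilde y\in Y$ with $c_i(x,\tilde y)\le-\gamma$ for all $i$.

The case $\gamma=0$ is plain feasibility, as assumed for SPACO.

**Assumption 2.2.** An oracle call at $(x,y)\in X\times Y$ returns $c(x,y)$, its Jacobian, and an estimate of $\nabla f(x,y)$. Given the past, the estimate is unbiased and has mean squared error at most $\delta^2$.

### 2.1. KKT Residuals

Let $z=(x,\lambda,y)$, $Z=X\times\mathbb R^p_+\times Y$, and $\mathcal F(z)=(\nabla_xL,\nabla_\lambda L,-\nabla_yL)$. We write $\mathcal P$ for projections and $\mathcal N$ for normal cones. The KKT system of (1) is $0\in\mathcal F(z)+\mathcal N_Z(z)$.

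**Definition 2.3.** For $z\in Z$ and $\tau>0$, set

$$\mathcal R_\tau(z)=\tfrac1\tau\|z-\mathcal P_Z(z-\tau\mathcal F(z))\|,\qquad \mathcal R_0(z)=\operatorname{dist}(0,\mathcal F(z)+\mathcal N_Z(z)).$$

The multiplier block of $\mathcal R_\tau$ is the componentwise minimum $\min\{\lambda/\tau,-c\}$. Each residual therefore controls stationarity, feasibility and complementarity. None is scaled by the size of $\lambda$.

**Lemma 2.4.** (a) $\mathcal R_\tau(z)$ is nonincreasing in $\tau\ge0$.

(b) Let $C$ be closed and convex, $z\in C$, $h>0$, and $z'=\mathcal P_C(z-h(\mathcal A(z)+e))$. If the map $\mathcal A$ satisfies $\|\mathcal A(z')-\mathcal A(z)\|\le\ell\|z'-z\|$, then

$$\operatorname{dist}(0,\mathcal A(z')+\mathcal N_C(z'))\le(h^{-1}+\ell)\|z'-z\|+\|e\|.$$

### 2.2. Split Approximation Construction

Fix $\epsilon\in(0,1]$ and $y^0\in Y$. Put

$$B=\frac{M}{\epsilon+\gamma},\qquad \ell=MB+2M+1,\qquad\sigma=\epsilon.$$

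The minimizing variable is $w=(x,\lambda)\in W:=X\times\{\lambda\ge0:\|\lambda\|\le B\}$. We split the regularized Lagrangian into a noisy part and an exact part:

$$\phi(w,y)=f(x,y)-\tfrac\sigma2\|y-y^0\|^2,\qquad g(w,y)=-\lambda^\top c(x,y)-\tfrac\sigma2\|y-y^0\|^2.$$

Only the exact part has large curvature.

**Lemma 2.5.** On $W\times Y$, both $\phi$ and $g$ are $\sigma$-strongly concave in $y$, $\nabla\phi$ is $2M$-Lipschitz, and $\nabla g$ is $(\ell-1)$-Lipschitz. Moreover, $\|\mathcal F(z')-\mathcal F(z)\|\le(\ell-1)\|z'-z\|$ for $z\in W\times Y$ and $z'\in Z$.

For $0<h\le1/2$ and $z\in W\times Y$, define

$$\mathcal D(z)=\max_{z'\in W\times Y}\Big\{\langle\mathcal F(z),z-z'\rangle-\tfrac1{2h}\|z-z'\|^2\Big\},\qquad r(z)=\sqrt{2\mathcal D(z)/h}.$$

The next lemma shows that truncating the multipliers is harmless, even for $\gamma=0$.

**Lemma 2.6.** With $r=r(z)$, we have $\mathcal R_h(z)\le\epsilon+6r+r^2$. If $\|\lambda\|+hr<B$, then $\mathcal R_h(z)\le r$. The second statement holds for any radius $B$ and any map $\mathcal F$.

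## 3. Stochastic Gradient Algorithm

### 3.1. Algorithm Description

Given $\tau\in[0,1]$, with the convention $2M/0=\infty$, choose

$$K=\min\Big\{\ell,\frac{2M}{\tau}\Big\},\quad t=\frac K{2\ell},\quad h=\frac1{8K},\quad J=\Big\lceil\frac{\ell}{\epsilon^2}\Big\rceil,$$

$$n=\Big\lceil\frac{72\ell}{\epsilon}+\frac{\delta^2}{\epsilon^2}\Big(1+\frac{K^2}{\ell\epsilon}\Big)\Big\rceil,\quad\alpha=\frac1{Kn},\quad\beta=\frac{12t}{\sigma n}. \tag{3}$$

Then $2M\le K\le\ell$ and $t\le1/2$. The method keeps an anchor $w^k$ and an average $v^k$ of past stochastic $y$-gradients of $\phi$. In epoch $k$ it takes $n$ descent-ascent steps on

$$Q_k(u,y)=\phi(u,y)+\frac1t\Big[g\big(w^k+t(u-w^k),y\big)+(1-t)\langle v^k,y\rangle\Big]+2K\|u-w^k\|^2.$$

The noisy part is sampled at the probe $u$, while the exact part is evaluated only a fraction $t$ of the way there. This lowers the curvature of the exact part in $u$ from $\ell$ to $K/2$. It also raises the strong concavity in $y$ to $\sigma/t$. Damping multiplies the number of epochs by $1/t$, but it divides the samples needed to control the $y$-noise in each epoch by the same factor.

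**Algorithm 1** (Probe-and-average descent ascent). A hat denotes an estimate from fresh oracle calls.

1. Take $x^0\in X$. Set $w^0=(x^0,0)$ and $v^0=0$.
2. For $k=0,\dots,J-1$, set $(u_0,y_0)=(w^k,y^k)$, and for $j=1,\dots,n$ compute
$$u_j=\mathcal P_W\big(u_{j-1}-\alpha\widehat\nabla_uQ_k(u_{j-1},y_{j-1})\big),\qquad y_j=\mathcal P_Y\big(y_{j-1}+\beta\widehat\nabla_yQ_k(u_j,y_{j-1})\big).$$
Let $G_j=\widehat\nabla_y\phi(u_j,y_{j-1})$ be the estimate used in the ascent step. With $\operatorname{avg}=\frac1n\sum_{j=1}^n$, end the epoch with
$$w^{k+1}=(1-t)w^k+t\operatorname{avg}u_j,\quad v^{k+1}=(1-t)v^k+t\operatorname{avg}G_j,\quad y^{k+1}=\operatorname{avg}y_j.$$
3. Draw $k$ uniformly from $\{0,\dots,J-1\}$ and put $z^k=(w^k,y^{k+1})$. If $K<\ell$, return $z^k$. Otherwise return $\mathcal P_Z(z^k-h\widehat{\mathcal F})$, where $\widehat{\mathcal F}$ averages $\lceil1+\delta^2/\epsilon^2\rceil$ estimates of $\mathcal F(z^k)$.

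Each inner iteration costs four oracle calls and two projections.

### 3.2. Convergence Analysis

The proofs are in Appendix B. Define

$$\Phi(w,v)=\max_{y\in Y}\{\phi(w,y)-\langle v,y\rangle\},\qquad H(w,v)=\max_{y\in Y}\{g(w,y)+\langle v,y\rangle\}.$$

Let $a^k$ and $b^k$ be the respective maximizers at $(w^k,v^k)$. Our merit function maximizes the two parts separately:

$$V_k=\Phi(w^k,v^k)+H(w^k,v^k)+\tfrac\sigma8\|y^k-b^k\|^2.$$

**Proposition 3.1.** For every $k$,

$$\mathbb E[V_{k+1}-V_k]\le-\frac{3t}4\,\mathbb E\,\mathcal D(z^k)+\frac{10M^2t\epsilon^2}{K}.$$

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold, and let $\epsilon\in(0,1]$ and $\tau\in[0,1]$. The output of Algorithm 1 satisfies $\mathbb E\,\mathcal R_\tau(z^{\rm out})\le500M^2\epsilon$. Run with accuracy $\epsilon/(500M^2)$, the algorithm achieves $\mathbb E\,\mathcal R_\tau(z^{\rm out})\le\epsilon$ in

$$\mathcal O\Big(\frac1{\epsilon^3(\epsilon+\gamma)^2}+\frac{\delta^2}{\epsilon^5(\epsilon+\gamma+\tau)^2}\Big)$$

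oracle calls. The implied constant depends only on $M$.

**Corollary 3.3.** Let $z^{(j)}$ be outputs with $\mathbb E\,\mathcal R_0(z^{(j)})\le2^{-j}$. Almost surely, $\mathcal R_0(z^{(j)})\to0$, and every accumulation point $(\bar x,\bar y)$ for which $c(\bar x,\cdot)<0$ somewhere on $Y$ is a KKT point of (1).

The corollary concerns the whole sequence, whereas Theorem 3.6 of Anonymous (2026) concerns one subsequence. That theorem uses a weaker condition at the limit point, so neither result contains the other.

## 4. Hard Examples: Lower Complexity Bounds

The proofs are in Appendix C. The auxiliary notation of Section 3 is not used in the constructions.

**Definition 4.1.** A coordinate of $(x,y)$ is *discovered* once it is nonzero in a returned gradient of $f$ or of some $c_i$. It is also discovered if it is nonzero in the projection onto $X\times Y$ of a vector supported on discovered coordinates. A possibly randomized algorithm is *zero-respecting* if its queries and the $(x,y)$-part of its output are supported on discovered coordinates. Its output multiplier is unrestricted.

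SPACO and Algorithm 1, started at the origin, are zero-respecting.

### 4.1. A Tree-Structured Example

Fix $\delta>0$ and $\gamma,\tau\in[0,1]$. In this subsection, $\epsilon$ is below a threshold that depends only on $\delta$. Set

$$d=\lceil\log_2\ln(1/\epsilon)\rceil,\quad\omega=\frac1{8d},\quad\kappa=\max\Big\{\gamma,\tau,\frac{13\epsilon}{\omega^3}\Big\}\le1,\quad m=\Big\lfloor\frac{\omega^3}{20\epsilon\kappa}\Big\rfloor,$$

$$T=\Big\lfloor\frac{\kappa m^2}{128}\Big\rfloor,\quad s=\frac8m,\quad\eta=\frac{4\epsilon s}{\omega},\quad R=\frac{4\sqrt m}{\omega^2}.$$

Take $T$ complete $m$-ary trees with leaves at height $0$ and roots at height $d$. Number the nodes $1,2,\dots$ tree by tree in post-order. Every subtree is then an interval that ends at its root. Let $o_1<\dots<o_T$ be the roots, and put $o_0=0$. Let $I$ be the set of non-roots, $\pi(v)$ the parent of $v\in I$, and $\mathcal L$ the set of leaves that are not first in their tree.

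Write $x=s\xi$, with one coordinate per node, and let the inner variable be $(y,y_0)$. The domains are

$$X=s\Xi,\qquad\Xi=\{\xi:\ 0\le\xi_v\le1,\ \ \xi_{o_1}\ge\dots\ge\xi_{o_T},\ \ \|\xi_I\|^2\le m\},$$

$$Y=Y'\times[-4,4],\qquad Y'=\{y\in\mathbb R^I_+:\|y\|\le1\}.$$

Let $\Psi(a)=[a-1+\omega]_+^2/\omega^2$, $\Psi_v=\Psi(\xi_v)$, and $\Psi_0=1$. Define

$$E(\xi)=\sum_{i=1}^T\big[(\Psi_{o_{i-1}}-\Psi_{o_i})\,\xi_{o_{i-1}+1}+2\Psi_{o_i}\big]+\sum_{l\in\mathcal L}\Psi_{l-1}\,\xi_l,$$

$$G(x,y)=\eta\Big[-E(\xi)+\frac\omega2\|\xi_I\|^2-(1-3\omega)R\sum_{v\in I}y_v\xi_{\pi(v)}\Big],$$

$$f=y_0+\eta R\langle y,\xi_I\rangle,\qquad c=\kappa\,(y_0-G(x,y)). \tag{4}$$

The oracle perturbs only $\nabla_yf$. Put $q=d(\eta R/\delta)^2$. At a query with $\xi\neq0$, let $\bar v$ be the last node with $\xi_{\bar v}\ne0$. For each proper ancestor $a$ of $\bar v$, let $k_a$ count the children of $a$ that are at most $\bar v$. If $k_a\ge1$, the block $(\partial_{y_v}f)_{\pi(v)=a}$ is multiplied by $\chi_a/q_a$. Here $q_a=\min\{1,qk_a\}$, and $\chi_a$ is a fresh Bernoulli variable with mean $q_a$. All other entries are exact.

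**Lemma 4.2.** This instance satisfies Assumptions 2.1 and 2.2 with $M=10$.

**Lemma 4.3.** If $\mathcal R_\kappa(z)\le\epsilon$, then $x_{o_T}\ne0$.

An algorithm can raise its chance of discovering a parent by first discovering many children. The depth of the trees prevents this shortcut, since those children are themselves expensive to discover.

**Lemma 4.4.** A zero-respecting algorithm discovers $x_{o_T}$ within $N$ calls with probability at most $e^5qN/T$.

**Theorem 4.5.** On instance (4), every zero-respecting algorithm that makes at most $N$ calls and achieves $\mathbb E\,\mathcal R_\tau(z^{\rm out})\le\epsilon/2$ has

$$N\ge\frac{C_0\,\delta^2}{\epsilon^5(\epsilon+\gamma+\tau)^2\,(\ln\ln(1/\epsilon))^{22}},$$

where $C_0>0$ is an absolute constant.

The instance has a single constraint, is affine in the inner variable, and has exact $x$-gradients. Its oracle is unbiased, but we do not claim that it is the gradient of a sample function.

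### 4.2. Product Complementarity

Call $z\in Z$ a *strong $\epsilon$-KKT point* if each of

$$\operatorname{dist}(0,\nabla_xL+\mathcal N_X(x)),\quad\operatorname{dist}(0,-\nabla_yL+\mathcal N_Y(y)),\quad\|[c]_+\|,\quad\textstyle\sum_i|\lambda_ic_i|$$

is at most $\epsilon$. This is the criterion of Zhang et al. (2026b). Since $\sum_i|\lambda_ic_i|\le\|\lambda\|\mathcal R_0(z)$, it follows from a small $\mathcal R_0$ when the multipliers are bounded.

**Theorem 4.6.** Let $\gamma=0$ and $0<\epsilon\le1/200$.

(a) There is a noiseless instance with $M=2$ on which every zero-respecting algorithm needs at least $e^{1/(8\epsilon)}$ calls to output a strong $\epsilon$-KKT point.

(b) On every instance, a variant of Algorithm 1 finds a strong $\epsilon$-KKT point with probability at least $2/3$ in $(1+\delta^2)\exp(\mathcal O(M^2/\epsilon))$ calls.

## A. Proof for Section 2

### A.1. Proof for Lemmas 2.4 and 2.5

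The norm of a projected gradient mapping is nonincreasing in the stepsize (Beck, 2017, Theorem 10.9). If $e\in\mathcal F(z)+\mathcal N_Z(z)$, then $z=\mathcal P_Z(z-\tau\mathcal F(z)+\tau e)$, so $\mathcal R_\tau(z)\le\|e\|$ by nonexpansiveness. This proves Lemma 2.4(a). Part (b) follows from $(z-z')/h-\mathcal A(z)-e\in\mathcal N_C(z')$.

For Lemma 2.5, let $\mathcal J$ be the Jacobian of $c$, and use primes for values at $z'$. The gradient of $\lambda^\top c$ with respect to $((x,y),\lambda)$ changes by

$$\big((\mathcal J'-\mathcal J)^\top\lambda,\ 0\big)+\big(\mathcal J'^\top(\lambda'-\lambda),\ c'-c\big).$$

For $\|\lambda\|\le B$, this has norm at most $(MB+M)\|z'-z\|$. The claims follow because $\nabla f$ is $M$-Lipschitz, $\sigma\le1\le M$, and $\lambda\ge0$. ∎

### A.2. Proof for Lemma 2.6

The maximizer in $\mathcal D(z)$ is $\hat z=\mathcal P_{W\times Y}(z-h\mathcal F(z))$. The maximized function is $1/h$-strongly concave and vanishes at $z$. Hence $\|z-\hat z\|\le hr$.

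Let $\mu=[\lambda-h\nabla_\lambda L]_+$. If $\|\mu\|\le B$, then $\hat z$ is also the projection onto $Z$, and $\mathcal R_h(z)\le r$. Otherwise $\hat\lambda=B\mu/\|\mu\|$, and so $\|\lambda\|\ge B-hr$. This proves the second statement. It remains to prove the first when $\|\mu\|>B$.

Let $z'\in W\times Y$ and $\theta\in(0,1]$. Testing $\mathcal D$ at $z+\theta(z'-z)$ gives

$$\langle\mathcal F(z),z-z'\rangle\le\frac{hr^2}{2\theta}+\frac\theta{2h}\|z-z'\|^2.$$

Taking the infimum over $\theta$ yields $\langle\mathcal F(z),z-z'\rangle\le r\|z-z'\|+hr^2$.

Write $c=c(x,y)$. Choose $z'=(x,\lambda',\tilde y)\in W\times Y$, with $\tilde y$ from Assumption 2.1 and $\lambda'^\top c=B\|[c]_+\|$. By concavity of $L$ in $y$,

$$\langle\mathcal F(z),z-z'\rangle\ge(\lambda'-\lambda)^\top c+L(x,\lambda,\tilde y)-L(x,\lambda,y)\ge B\|[c]_+\|+\gamma\|\lambda\|-M.$$

Now use $\|z-z'\|\le2B+M\le4B$, $\|\lambda\|\ge B-hr$, $M-\gamma B=\epsilon B$, and $h\le B$. They give $\|[c]_+\|\le\epsilon+5r+r^2$. Finally, $0\le\mu\le\lambda+h[c]_+$, so $\|\mu-\hat\lambda\|=\|\mu\|-B\le h\|[c]_+\|$. Thus $\mathcal R_h(z)\le r+\|[c]_+\|$. ∎

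## B. Proof for Section 3

### B.1. Proof for Proposition 3.1

We drop the index $k$ and mark index $k+1$ by a plus sign. Write $\Phi=\Phi(w,v)$ and $H=H(w,v)$. Let $\zeta'_j$ and $\zeta_j$ be the gradient errors in the $j$-th descent and ascent steps, with averages $\bar\zeta'$ and $\bar\zeta$. Put $\Delta u_j=u_j-u_{j-1}$ and $\Delta y_j=y_j-y_{j-1}$.

Lemma 2.5 and $t\ell=K/2$ give the following facts:

- $Q(\cdot,y)$ is $2K$-strongly convex and $6K$-smooth.
- $Q(u,\cdot)$ is concave and $(2\ell/t)$-smooth.
- $\nabla_uQ$ is $2\ell$-Lipschitz in $y$.

By (3), we also have $\alpha\le1/(12K)$, $\beta\le t/(6\ell)$, and $\beta\sigma\le t$. All inequalities below hold pathwise until expectations are taken at the end.

**Step 1: Bounding the split value function.** Let $w_j=w+t(u_j-w)$, so that $w^+=\operatorname{avg}w_j$. The functions $\phi(\cdot,y)+\frac K2\|\cdot-w\|^2$ and $g(\cdot,y)+\frac\ell2\|\cdot-w\|^2$ are convex. Therefore

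$$\phi(w^+,a^+)\le(1-t)\phi(w,a^+)+t\operatorname{avg}\big[\phi(u_j,a^+)+\tfrac K2\|u_j-w\|^2\big],$$

$$g(w^+,b^+)\le\operatorname{avg}\big[g(w_j,b^+)+\tfrac{tK}4\|u_j-w\|^2\big].$$

Strong concavity gives $\phi(w,a^+)-\langle v,a^+\rangle\le\Phi-\frac\sigma2\|a^+-a\|^2$. Substituting the formula for $v^+$ and using $t\le1/2$, we obtain

$$\Phi^++H^+\le(1-t)\Phi-\tfrac\sigma4\|a^+-a\|^2+t\operatorname{avg}A_j, \tag{5}$$

where

$$A_j=\phi(u_j,a^+)+\langle G_j,b^+-a^+\rangle+\tfrac1t\big[g(w_j,b^+)+(1-t)\langle v,b^+\rangle\big]+\tfrac{3K}4\|u_j-w\|^2.$$

Put $e_j=\|b^+-y_j\|^2$. Linearize $\phi(u_j,\cdot)$ and $g(w_j,\cdot)$ at $y_{j-1}$, using concavity for the first and strong concavity for the second. This gives

$$A_j\le Q(u_j,y_{j-1})+\langle\nabla_yQ(u_j,y_{j-1}),b^+-y_{j-1}\rangle-\tfrac\sigma{2t}e_{j-1}+\langle\zeta_j,b^+-a^+\rangle.$$

**Step 2: Using the two projected steps.** The ascent step satisfies

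$$\langle\nabla_yQ(u_j,y_{j-1})+\zeta_j,b^+-y_j\rangle\le\tfrac1{2\beta}\big(e_{j-1}-e_j-\|\Delta y_j\|^2\big).$$

Together with smoothness in $y$, this yields

$$A_j\le Q(u_j,y_j)+\frac{e_{j-1}-e_j}{2\beta}-\frac\sigma{2t}e_{j-1}-\Big(\frac1{2\beta}-\frac\ell t\Big)\|\Delta y_j\|^2+\langle\zeta_j,y_j-a^+\rangle. \tag{6}$$

Let $u'\in W$ be arbitrary and put $d_j=\|u'-u_j\|^2$. Since $\nabla_uQ$ is $2\ell$-Lipschitz in $y$ and $2\ell\sqrt{d_j}\|\Delta y_j\|\le Kd_j+\frac\ell{2t}\|\Delta y_j\|^2$, we have

$$Q(u_j,y_j)-Q(u',y_j)\le Q(u_j,y_{j-1})-Q(u',y_{j-1})+Kd_j+\tfrac\ell{2t}\|\Delta y_j\|^2. \tag{7}$$

The projection inequality for the descent step, with smoothness and strong convexity in $u$, gives

$$Q(u_j,y_{j-1})-Q(u',y_{j-1})\le\frac{d_{j-1}-d_j}{2\alpha}-Kd_{j-1}-\Big(\frac1{2\alpha}-3K\Big)\|\Delta u_j\|^2-\langle\zeta'_j,u_j-u'\rangle. \tag{8}$$

**Step 3: Summing over the epoch.** In the sum of (6)–(8), the coefficient of $\|\Delta y_j\|^2$ is at most $-1/(4\beta)$, and that of $\|\Delta u_j\|^2$ is at most $-1/(4\alpha)$. Decompose

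$$y_j-a^+=\Delta y_j+(y_{j-1}-a)+(a-a^+),\qquad u_j-u'=\Delta u_j+(u_{j-1}-w)+(w-u').$$

By Young's inequality, the noise paired with $\Delta y_j$ and $\Delta u_j$ costs $\beta\|\zeta_j\|^2+\alpha\|\zeta_j'\|^2$. For the last pieces we use

$$t\langle\bar\zeta,a-a^+\rangle\le\tfrac\sigma4\|a-a^+\|^2+\tfrac{t^2}\sigma\|\bar\zeta\|^2,\qquad\langle\bar\zeta',u'-w\rangle\le\tfrac K2d_0+\tfrac1{2K}\|\bar\zeta'\|^2.$$

The terms $(\frac1{2\alpha}-K)(d_{j-1}-d_j)$ have average at most $Kd_0/2$. For the terms in $e_j$, the bound $\beta\sigma\le t$ and Jensen's inequality give

$$
\begin{aligned}
t\operatorname{avg}\Big[\frac{e_{j-1}-e_j}{2\beta}-\frac\sigma{2t}e_{j-1}\Big]&\le\frac\sigma{24}e_0-\frac\sigma2\operatorname{avg}e_j\\
&\le\frac\sigma8\|y_0-b\|^2+\frac\sigma8\|b-y^+\|^2-\frac{3\sigma}8\|y^+-b^+\|^2.
\end{aligned}
$$

Also $\operatorname{avg}Q(u',y_j)\le Q(u',y^+)$ by concavity. Inserting these bounds in (5), we get

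$$V^+\le(1-t)\Phi+\tfrac\sigma8\|y_0-b\|^2+\tfrac\sigma8\|b-y^+\|^2+t\big[Q(u',y^+)+K\|u'-w\|^2\big]+t\mathcal E. \tag{9}$$

Here

$$\mathcal E=\operatorname{avg}\big[\beta\|\zeta_j\|^2+\alpha\|\zeta'_j\|^2+\langle\zeta_j,y_{j-1}-a\rangle-\langle\zeta'_j,u_{j-1}-w\rangle\big]+\tfrac t\sigma\|\bar\zeta\|^2+\tfrac1{2K}\|\bar\zeta'\|^2,$$

which does not depend on $u'$.

**Step 4: Extracting the stationarity measure.** Define the nonnegative gaps

$$\Gamma_1=\Phi-\phi(w,y^+)+\langle v,y^+\rangle,\qquad\Gamma_2=H-g(w,y^+)-\langle v,y^+\rangle.$$

Then $\Gamma_2\ge\frac\sigma2\|b-y^+\|^2$ and $(1-t)\Phi+tQ(w,y^+)=\Phi+H-t\Gamma_1-\Gamma_2$. From here on, gradients are taken at $z^k=(w,y^+)$, where $\nabla_uQ=\nabla_wL$. By (9) and smoothness in $u$,

$$V^+\le V-\tfrac{3t}4\big(\Gamma_1+\Gamma_2/t\big)+t\big[\langle\nabla_wL,u'-w\rangle+4K\|u'-w\|^2\big]+t\mathcal E. \tag{10}$$

For $y'\in Y$, test $\Phi$ at $y'$ and $H$ at $y^++t(y'-y^+)$. The terms in $v$ cancel:

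$$
\begin{aligned}
\Gamma_1+\Gamma_2/t&\ge\langle\nabla_y\phi+\nabla_yg,\,y'-y^+\rangle-\tfrac{3K}4\|y'-y^+\|^2\\
&\ge\langle\nabla_yL,\,y'-y^+\rangle-K\|y'-y^+\|^2-4\sigma^2M^2/K.
\end{aligned}
$$

The second line uses $\|\nabla_y(\phi+g-L)\|\le2\sigma M$.

Since $4K=1/(2h)$, and the $w$-part and $y$-part of $\mathcal D$ are both nonnegative, optimizing over $u'$ and $y'$ in (10) gives

$$V^+\le V-\tfrac{3t}4\mathcal D(z^k)+3t\sigma^2M^2/K+t\mathcal E.$$

The errors are martingale differences, and $y_{j-1}-a$ and $u_{j-1}-w$ are determined before $\zeta_j$ and $\zeta'_j$ are drawn. Hence

$$\mathbb E\,\mathcal E\le\frac{\delta^2}{Kn}\Big(\frac{13K^2}{2\ell\epsilon}+\frac32\Big)\le\frac{7\epsilon^2}K.$$

With $\sigma=\epsilon$, the proposition follows. ∎

### B.2. Proof for Theorem 3.2

Since $\lambda^0=0$ and $v^0=0$, we have $b^0=y^0$ and $V_0\le\max f$. Testing both $\Phi$ and $H$ at a feasible $\tilde y$ gives $V_k\ge\min f-M^2$. These bounds do not involve $B$. Summing Proposition 3.1 gives, for the random index $k$,

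$$\mathbb E\,\mathcal D(z^k)\le\frac43\Big(\frac{2M^2}{tJ}+\frac{10M^2\epsilon^2}K\Big)\le\frac{19M^2\epsilon^2}K,\qquad\text{so}\qquad\mathbb E\,r(z^k)^2\le304M^2\epsilon^2. \tag{11}$$

By Lemma 2.6, $\mathbb E\,\mathcal R_h(z^k)\le410M^2\epsilon$.

If $K<\ell$, then $h=\tau/(16M)\le\tau$, and Lemma 2.4(a) gives the claim. If $K=\ell$, let $e=\widehat{\mathcal F}-\mathcal F(z^k)$, so that $\mathbb E\|e\|\le\epsilon$. Then $\|z^{\rm out}-z^k\|\le h(\mathcal R_h(z^k)+\|e\|)$. Lemmas 2.4 and 2.5 give

$$\mathcal R_\tau(z^{\rm out})\le\mathcal R_0(z^{\rm out})\le\tfrac98\big(\mathcal R_h(z^k)+\|e\|\big)+\|e\|, \tag{12}$$

and the right side has expectation at most $500M^2\epsilon$.

The number of calls is

$$\mathcal O(nJ)=\mathcal O\big(\ell^2\epsilon^{-3}+\delta^2\ell\epsilon^{-4}+\delta^2K^2\epsilon^{-5}\big).$$

We have $\ell\le7M^2/(\epsilon+\gamma)$ and $K\le9M^2/(\epsilon+\gamma+\tau)$. The middle term is $\mathcal O(\delta^2\epsilon^{-5})$, and it is absorbed because $\epsilon+\gamma+\tau\le3$. ∎

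### B.3. Proof for Corollary 3.3

The sum of the residuals has finite expectation, so they tend to zero almost surely. Take a subsequence converging to $(\bar x,\bar y)$. Then $c(\bar x,\bar y)\le0$, and eventually $\lambda_i^{(j)}=0$ whenever $c_i(\bar x,\bar y)<0$.

Suppose the multipliers are unbounded. A normalized limit $\nu\ge0$ then satisfies $\nu^\top c(\bar x,\bar y)=0$ and $0\in\nabla_y(\nu^\top c)(\bar x,\bar y)+\mathcal N_Y(\bar y)$. By convexity $\min_Y\nu^\top c(\bar x,\cdot)=0$, which contradicts strict feasibility. The multipliers are therefore bounded, and the KKT system holds in the limit because normal cones have closed graphs. ∎

## C. Proof for Section 4

As $\epsilon\to0$, both $m$ and $T$ grow faster than every power of $d$, uniformly in $\gamma$ and $\tau$. We use this without further comment. We also use

$$\eta R\sqrt m=128\epsilon/\omega^3=o(1),\qquad\eta m=32\epsilon/\omega=o(1),\qquad\eta T\le\omega^2/80.$$

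On $[0,1]$ we have $0\le\Psi\le1$ and $\Psi\le\Psi'\le2/\omega$, and $\Psi'$ is $2/\omega^2$-Lipschitz. For $\xi\in\Xi$, put $S=\{v\in I:\xi_v>1-\omega\}$. Then $\sqrt{|S|}\le\frac87\sqrt m$.

### C.1. Proof for Lemma 4.2

Both $f$ and $c$ are affine in $(y,y_0)$. We have $\operatorname{diam}Y\le10$, $|f|\le5$, and $\|x\|^2\le s^2(T+m)\le1$. The Lipschitz constant of $\nabla f$ is

$$\frac{\eta R}s=\frac{16\epsilon\sqrt m}{\omega^3}\le\sqrt{\frac{12.8\,\epsilon}{\omega^3\kappa}}\le1.$$

Where the Hessian of $E$ exists, each row has a diagonal entry of size at most $6/\omega^2$ and at most three other nonzero entries, each of size at most $2/\omega$. The map $\xi\mapsto(\xi_{\pi(v)})_{v\in I}$ has norm $\sqrt m$. Thus $\nabla G$ has Lipschitz constant at most

$$\frac\eta{s^2}\cdot\frac7{\omega^2}+\frac\eta sR\sqrt m\le\frac{20\epsilon m}{\omega^3}\le\frac1\kappa. \tag{13}$$

So $\nabla c$ is $1$-Lipschitz. It does not depend on $y_0$ and has norm at most $2$ at the origin, hence at most $4$ everywhere.

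The root coordinates are ordered, so the weights $\Psi_{o_{i-1}}-\Psi_{o_i}$ are nonnegative and sum to at most $1$. This gives $0\le E\le1+2T+2m$, and hence $|G(x,0)|\le1$. At $(y,y_0)=(0,-4)$ we get $c\le-3\kappa\le-\gamma$.

The oracle is unbiased. A perturbed block has true squared norm at most $(\eta R)^2k_a$, so its variance is at most $(\eta R)^2/q$. There are at most $d$ such blocks, so the total variance is at most $\delta^2$. ∎

### C.2. Proof for Lemma 4.3

Suppose that $\mathcal R_\kappa(z)\le\epsilon$ and $x_{o_T}=0$. Put $\mu=\kappa\lambda$, so that $\partial_{y_0}L=1-\mu$.

**Step 1: The multiplier satisfies $|\mu-1|\le\epsilon$.** Write $G(x,y)=G(x,0)-\langle A,y\rangle$. Here $A\ge0$, and $\|A\|\le1/\kappa$ by (13) and $\|x\|\le1$.

The multiplier block of the residual gives $c\le\epsilon$, so $y_0\le2$. The $y_0$-block then forces $\mu\ge1-\epsilon$. Thus $\lambda/\kappa>\epsilon$, and the multiplier block gives $|c|\le\epsilon$.

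Let $\hat y=\mathcal P_{Y'}(y+\kappa\nabla_yL)$, where $\nabla_yL=\eta R\xi_I-\mu A$. Then $\|\hat y-y\|\le\kappa\epsilon$. The projection inequality with test point $0$ gives $-\langle\nabla_yL,\hat y\rangle\le\epsilon$. Therefore

$$\langle A,y\rangle\le\epsilon+(\epsilon+\eta R\sqrt m)/\mu\le1.$$

It follows that $G\ge-2$ and $y_0\ge-3$. The $y_0$-block now gives $|\mu-1|\le\epsilon$.

**Step 2: Passing to variational inequalities.** We have $L=(1-\mu)y_0+\eta U$, where

$$U(\xi,y)=-\mu E(\xi)+\tfrac{\mu\omega}2\|\xi_I\|^2+R\langle y,\varrho(\xi)\rangle,\qquad\varrho_v(\xi)=\xi_v-\vartheta\,\xi_{\pi(v)},$$

and $\vartheta=\mu(1-3\omega)\in[1-4\omega,1-2\omega]$. The gradient of $\eta U$ in $(x,y)$ is $3/\kappa$-Lipschitz.

Keep $\mu$ fixed and take one projected descent-ascent step with stepsize $\kappa$ in $(x,y)$. The point moves by at most $\kappa\epsilon$. By Lemma 2.4(b), the new point has normal-cone residual at most $4\epsilon$ in these variables. From now on $(\xi,y)$ denotes the new point. It satisfies $\xi_{o_T}\le\kappa\epsilon/s<1$ and

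$$\langle\nabla_\xi U,\xi'-\xi\rangle\ge-\omega\|\xi'-\xi\|\quad\text{for all }\xi'\in\Xi, \tag{14}$$

$$R\langle y,\varrho\rangle\ge R\|[\varrho]_+\|-8\epsilon/\eta=R\|[\varrho]_+\|-\omega m/4. \tag{15}$$

**Step 3: The ball constraint in $\Xi$ is inactive.** Apply (14) with $\xi'$ obtained from $\xi$ by setting $\xi_I=0$. Directly from the definition of $E$, we have $\langle\nabla_{\xi_I}E,\xi_I\rangle\le1+3|S|/\omega$. The coupling term contributes at least $R\langle y,\varrho\rangle$ to $\langle\nabla_{\xi_I}U,\xi_I\rangle$, because $y$ and the root coordinates are nonnegative. Thus

$$\omega\|\xi_I\|\ge\mu\omega\|\xi_I\|^2-\mu-3\mu|S|/\omega+R\langle y,\varrho\rangle.$$

For $v\in S$ we have $\varrho_v\ge\omega$. Since $\mu\le9/8$,

$$3\mu|S|/\omega\le\tfrac{27}{7\omega}\sqrt{m|S|}\le R\omega\sqrt{|S|}\le R\|[\varrho]_+\|.$$

With (15) and $\mu\ge7/8$, this gives $\frac78\|\xi_I\|^2\le\|\xi_I\|+\frac9{8\omega}+\frac m4$. Hence $\|\xi_I\|^2<m$. In particular, every non-leaf node has a child $v$ with $\xi_v<1$.

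**Step 4: A descent direction along a branch.** Let $v_0=o_i$ be the first root with $\xi_{v_0}<1$. For $j<d$, let $v_{j+1}$ be the first child of $v_j$ whose coordinate is below $1$. Define a vector $e$ by $e_{v_j}=\vartheta^j$ for $0\le j\le d$, and $e_v=0$ elsewhere. By Step 3 and the choice of $v_0$, small steps along $e$ stay in $\Xi$. Also $\varrho(e)\le0$ and $\vartheta^d\ge1-4\omega d=1/2$.

All partial derivatives of $E$ are nonnegative on $\Xi$, and $\partial_{o_i}E\ge\Psi'(\xi_{o_i})\ge\Psi_{o_i}$. There are two cases:

- If $v_d$ is the first leaf of its tree, then $\langle\nabla E,e\rangle\ge\Psi_{o_i}+\frac12(1-\Psi_{o_i})\ge\frac12$.
- Otherwise $v_d-1$ is the left sibling of some $v_j$ with $j\ge1$. Then $\Psi_{v_d-1}=1$, and again $\langle\nabla E,e\rangle\ge\frac12$.

Consequently,

$$\langle\nabla_\xi U,e\rangle\le-\frac\mu2+\mu\omega d=-\frac{3\mu}8<-\frac14\le-\omega\|e\|.$$

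This contradicts (14). ∎

### C.3. Proof for Lemma 4.4

**Step 1: A state that dominates the progress.** Give $x_v$ the label $v$, $y_v$ the label $\pi(v)$, and $y_0$ the label $0$. The set $X\times Y$ is stable under zeroing all coordinates with label above a given value. By uniqueness of projections, a projection therefore never raises the largest label in the support.

Suppose all discovered labels are at most $v$. By inspection of (4), the vectors $\nabla c$ and $\nabla_xf$ at the next query have nonzero entries only at labels at most $v$, and possibly at $v+1$ if that node is a leaf. If $\partial_{y_u}f\ne0$ and $\pi(u)>v$, then $u\le\bar v\le v<\pi(u)$. In that case $\pi(u)$ is a proper ancestor of both $\bar v$ and $v$. The returned entry is then nonzero only if $\chi_{\pi(u)}=1$.

Say that a call *hits height $i$* if $v$ has a proper ancestor $a$ of height $i$ and the call draws $\chi_a=1$. Starting from $v=0$, update the state after each call as follows. If there is a hit, move to the highest ancestor hit. Otherwise move to $v+1$ if it is a leaf, and stay at $v$ if it is not. By induction, the state bounds all discovered labels.

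**Step 2: The state is a counter.** Put $\pi(o_j)=\infty$ for the roots. For $1\le i\le d+1$, let $k_i(v)$ be the number of nodes $u$ of height $i-1$ with $u\le v<\pi(u)$. Thus $k_{d+1}(v)$ counts the roots that are at most $v$.

A move to a leaf increases $k_1$ by one and changes nothing else. A move to an ancestor of height $i$ resets $k_1,\dots,k_i$ to zero, increases $k_{i+1}$ by one, and leaves the higher digits unchanged.

**Step 3: Counting increments.** Let $A_i$ be the number of increments of $k_i$ during $N$ calls, so that $A_1\le N$. For $i\le d$, let $k_{j,i}$ be the value of $k_i$ before call $j$. Let $p_{j,i}$ be the conditional probability, given the past and the query, that call $j$ hits height $i$. Since $\bar v\le v$, we have $p_{j,i}\le qk_{j,i}$.

A hit at height $i$ resets $k_i$, and the total decrease of $k_i$ cannot exceed its total increase. Hence

$$\mathbb E\sum_{j\le N}p_{j,i}^2\le q\,\mathbb E\sum_{j\le N}p_{j,i}k_{j,i}\le q\,\mathbb EA_i.$$

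An increment of $k_{i+1}$ requires a hit at height $i$. By the Cauchy–Schwarz inequality,

$$\mathbb EA_{i+1}\le\mathbb E\sum_{j\le N}p_{j,i}\le\sqrt{Nq\,\mathbb EA_i}.$$

Induction gives $\mathbb EA_{d+1}\le Nq^{1-2^{-d}}$.

Since $m\le\epsilon^{-2}$, we have $q\ge\epsilon^4/\delta^2\ge\epsilon^5$. Together with $2^d\ge\ln(1/\epsilon)$, this gives $q^{-2^{-d}}\le e^5$. Discovering $x_{o_T}$ requires $A_{d+1}=T$, so Markov's inequality finishes the proof. ∎

### C.4. Proof for Theorem 4.5

If $N<T/(2e^5q)$, then by Lemma 4.4 the output has $x_{o_T}=0$ with probability greater than $1/2$. On this event $\mathcal R_\tau\ge\mathcal R_\kappa>\epsilon$, by Lemmas 2.4(a) and 4.3. So $\mathbb E\,\mathcal R_\tau>\epsilon/2$. Up to absolute constants,

$$\frac Tq\asymp\frac{\delta^2\kappa\omega^7m^3}{\epsilon^2}\asymp\frac{\delta^2\omega^{16}}{\epsilon^5\kappa^2}.$$

It remains to use $\kappa\le13(\epsilon+\gamma+\tau)/\omega^3$ and $1/\omega\asymp\ln\ln(1/\epsilon)$. ∎

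### C.5. Proof for Theorem 4.6

**Part (a).** On $Y=[0,2]$, define

$$\psi(y)=\begin{cases}\epsilon^2e^{(y-1)/(8\epsilon)},&y\le1,\\ \epsilon^2+\epsilon(y-1)/8+(y-1)^2/128,&y\ge1.\end{cases}$$

This function is convex and increasing, with $\psi''\le1/64$ and $\psi\ge8\epsilon\psi'$. Let $u=\psi(0)$, $T=\lfloor1/(2u)\rfloor\ge e^{1/(8\epsilon)}$, and $X=[0,1/T]^T$. With $\xi=Tx$ and $\xi_0=1$, set

$$f=y,\qquad c=\psi(y)-2u+\frac uT\sum_{j=1}^T\xi_{j-1}\xi_j.$$

Then $c(x,0)\le0$. The gradient $\nabla_xc$ has Lipschitz constant at most $2uT\le1$ and norm at most $2u\sqrt T\le1$. So Assumption 2.1 holds with $M=2$ and $\gamma=0$.

At a strong $\epsilon$-KKT point, $c\le\epsilon$ forces $y<2$. Stationarity in $y$ gives $\lambda\psi'(y)\ge1/2$, and so $\lambda\psi(y)\ge4\epsilon$. Complementarity gives $\epsilon\ge\lambda c\ge4\epsilon-2\lambda u$, that is, $\lambda u\ge3\epsilon/2$.

If some $\xi_j<1$, then the first such $j$ has $\partial_{x_j}L\le-\lambda u<-\epsilon$, which contradicts stationarity in $x$. Hence $x_T\ne0$. The coordinates of $x$ are discovered in order, at most one per call, so $T$ calls are needed.

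**Part (b).** Let $\Lambda(\lambda)=\frac\epsilon4\ln(1+\|\lambda\|^2)$. Its gradient $\frac\epsilon2\lambda/(1+\|\lambda\|^2)$ is $1$-Lipschitz. Add $\Lambda$ to both $g$ and $L$. Run Algorithm 1 with $\tau=0$, radius $B=\exp(250M^2/\epsilon)$, and accuracy $\epsilon'=B^{-2}$ in all other parameter formulas.

By Lemma 2.5, the modified $\nabla g$ and $\mathcal F$ satisfy their Lipschitz bounds with constant $\ell$. The proofs of Proposition 3.1, (11) and (12) use only that constant, and they do not use the formula for $B$. They therefore apply to the modified Lagrangian.

We now have $V_k\ge\min f-M^2+\Lambda(\lambda^k)$. Proposition 3.1 and $Jt\epsilon'^2/K\le1$ give $\mathbb EV_k\le\max f+10M^2$. Hence $\mathbb E\Lambda(\lambda^k)\le12M^2$. Let $e$ be the sampling error in the final step. By (11) and three applications of Markov's inequality, with probability at least $2/3$,

$$\|\lambda^k\|\le e^{216M^2/\epsilon},\qquad r(z^k)\le162M\epsilon',\qquad\|e\|\le9\epsilon'.$$

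On this event, the second statement of Lemma 2.6 applies. By (12), the output has $\|\lambda\|\le B$ and modified normal-cone residual at most $210M/B^2$.

The $x$- and $y$-blocks of this residual do not involve $\Lambda$, so both stationarity conditions hold. The multiplier block gives $c=\nabla\Lambda(\lambda)+\nu+e'$, where $\nu\le0$, $\nu_i\lambda_i=0$ for all $i$, and $\|e'\|\le210M/B^2$. Thus both $\|[c]_+\|$ and $\sum_i|\lambda_ic_i|$ are at most $\epsilon/2+210M/B\le\epsilon$. The number of calls is at most $1+\delta^2$ times a fixed polynomial in $B$. ∎
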